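# Order-doubling Mehrotra-type correctors and sharp one-iteration bounds for monotone linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Shang and Liu (Optim Lett 10:619–634, 2016) showed that adding a Mehrotra-type corrector to the Ai–Zhang direction does not spoil the worst-case bound for monotone linear complementarity problems. We ask what correctors can gain. We measure the Ai–Zhang neighborhood in the $p$-norm, so that $p=\infty$ gives the classical wide neighborhood, and propose an algorithm that solves $k$ linear systems with one coefficient matrix per iteration. From every point of the neighborhood, one iteration stays in it and removes a fraction $\Omega(n^{-1/2-\omega})$ of the duality gap. Here $\omega=0$ for $p\le2$, $\omega=\frac{p-2}{2p(2^kp-1)}$ for $2<p<\infty$, and $\omega=\frac1{2(2^k-1)}$ for $p=\infty$. For fixed $k$ and a fixed neighborhood, this order is the best possible for one iteration of any deterministic method that sees the problem only through $k$ Newton systems and combines their solutions linearly, even if it refactorizes for each system. For fixed $p>2$, such a method can guarantee the fraction $\Omega(1/\sqrt n)$ if and only if $k\ge\log_2\log_2n-O(1)$. In particular, $O(\log\log n)$ correctors give $O(\sqrt nL)$ iterations in the classical wide neighborhood, where the known higher-order methods use $\Omega(\log n)$.

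**Keywords** Linear complementarity problem · Interior-point methods · Wide neighborhood · Mehrotra-type correctors · Lower bounds

## 1 Introduction

Let $q\in R^n$, and let $M\in R^{n\times n}$ satisfy $x^TMx\ge0$ for all $x$. The monotone linear complementarity problem (LCP) asks for $(x,s)$ with
$$s=Mx+q,\qquad x^Ts=0,\qquad x\ge0,\quad s\ge0. \tag{1.1}$$
A feasible interior-point method moves in $\mathcal F^0:=\{(x,s)>0:s=Mx+q\}$ and drives $\mu:=x^Ts/n$ to zero. Its directions solve Newton systems
$$M\triangle x-\triangle s=0,\qquad s\triangle x+x\triangle s=r, \tag{1.2}$$
which have unique solutions by monotonicity. Once the matrix is factorized, further right-hand sides are cheap. Mehrotra [10] and Gondzio [4] use them to compute correctors.

The iterates are usually kept in a neighborhood of the central path. For $0<\tau,\beta<1$ and $1\le p\le\infty$, let
$$\mathcal W_p(\tau,\beta):=\{(x,s)\in\mathcal F^0:\|(\tau\mu e-xs)^+\|_p\le\beta\tau\mu\}. \tag{1.3}$$
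These sets grow with $p$. The largest is described by $xs\ge(1-\beta)\tau\mu e$. It is the classical wide neighborhood $\mathcal N_\infty^-$, in which the first-order method of Kojima, Mizuno and Yoshise [7] takes $O(nL)$ iterations. Here $L=\log((x^0)^Ts^0/\varepsilon)$, and $\varepsilon$ is the required gap. For linear programming, Hung and Ye [5] obtained $O(n^{1/2+1/(2k)}L)$ with a Taylor polynomial of order $k$, which costs $k$ solves. Potra [13] and Liu and Potra [9] reach $O(\sqrt nL)$ for LCPs in this neighborhood with order $\Omega(\log n)$.

Ai and Zhang [1] introduced $\mathcal W_2$ and obtained $O(\sqrt nL)$ in it with first-order directions. Liu, Shang and Liu [8] added a Mehrotra-type corrector to that method. The corrector saved iterations in their experiments, and they proved that it causes no loss in the worst case.

This raises the opposite question: *when does a corrector give a gain in the worst case, and how large can the gain be?* The bounds above are all proved by estimating the fraction of the gap that one iteration removes, wherever in the neighborhood it starts. We determine the best such guarantee for $k$ solves, among deterministic methods that see the problem only through these solves and combine the directions linearly. Throughout, we put
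$$\nu:=\Big(\frac12-\frac1p\Big)^+,\qquad \ell:=\begin{cases}p,&2<p<\infty,\\ 1,&\text{otherwise},\end{cases}\qquad \omega:=\frac{\nu}{2^k\ell-1}. \tag{1.4}$$
For fixed $p,k,\tau,\beta$, the answer is $\Theta(n^{-1/2-\omega})$. Table 1 lists some values.

**Table 1** The exponent of $1/n$ in the fraction of the gap removed with $k$ solves

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $p\le2$, sharp | 1/2 | 1/2 | 1/2 | 1/2 |
| $p=4$, sharp | 15/28 | 31/60 | 63/124 | 127/252 |
| $p=\infty$, sharp | 1 | 2/3 | 4/7 | 8/15 |
| $p=\infty$, Hung and Ye [5] | 1 | 3/4 | 2/3 | 5/8 |

Thus $p=2$, the case of [8], is the last value at which correctors cannot improve the exponent. For every $p>2$, each additional corrector improves it. For $p=\infty$, our $k$ solves give the exponent that [5] obtains with $2^k-1$ solves. The exponent is not monotone in $p$. For $k=1$, its maximum over finite $p$ is below $0.536$ and is attained at $p=2+\sqrt3$, whereas it equals $1$ at $p=\infty$.

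The algorithm uses the fact that (1.3) bounds the products $x_is_i$ only from below. A corrector therefore need not cancel the error of the preceding directions; it is enough to dominate it. Related devices have appeared before. Over-correction keeps the iterates feasible in the method of Panier and Tits [12]. Weighted correctors occur in [3,8,14], and Yamashita and Yang [16] amplify the second-order term of an arc while keeping an $O(nL)$ bound. For $2<p<\infty$, our predictor includes the normalized gradient of a centrality measure, as in [2].

The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [11]. Unlike the $\Omega(n^{1/3})$ bound of Todd and Ye [15], it concerns a single iteration from an unfavorable point and does not bound the length of a whole run. It is also consistent with the recent method of Jiang, Kyng and Zöcklein [6], which reduces the gap of a linear program by a constant factor per iteration but uses a full inverse matrix.

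Section 2 presents the algorithm and the technical lemmas. Section 3 proves the iteration bound, Sect. 4 proves the matching lower bound, and Sect. 5 concludes.

We write $e$ for the all-ones vector and $e^i$ for the $i$th unit vector. Products, quotients, powers and inequalities of vectors are componentwise, as are $a^+:=\max\{a,0\}$ and $a^-:=\min\{a,0\}$. The Euclidean norm is $\|\cdot\|$. We abbreviate $\mathcal W_p(\tau,\beta)$ to $\mathcal W_p$ and set
$$\tau_0:=(1-\beta)\tau,\qquad \lambda:=(1-\tau)/4 .$$

## 2 Predictor-corrector algorithm with order-doubling correctors

Let $(x,s)\in\mathcal W_p$, and define
$$v:=\sqrt{xs/\mu},\qquad d:=(\tau e-v^2)^+ .$$
Then $\|v\|^2=n$, $\|d\|_p\le\beta\tau$ and $v^2\ge\tau_0e$. Let $h:=0$ if $d=0$. Otherwise let $h:=h'+h''$, where
$$h':=\frac d{\|d\|},\qquad h'':=\begin{cases}d^{p-1}/\|d^{p-1}\|,&2<p<\infty,\\ 0,&\text{otherwise}.\end{cases}$$
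In all cases $h\ge0$ and $\|h\|\le2$.

For $j=1,\dots,k$, let $(\triangle x^j,\triangle s^j)$ solve (1.2) with right-hand side $r^j$. The predictor uses
$$r^1:=\tau\mu e-xs+\lambda\mu\sqrt n\,h. \tag{2.1}$$
For $p=2$ this is a combination of $(\tau\mu e-xs)^-$ and $(\tau\mu e-xs)^+$, so it gives an Ai–Zhang direction. The correctors use
$$r^{j+1}:=2^j\left(\frac{(r^j)^2}{4xs}-\triangle x^j\triangle s^j\right)=2^j\,\frac{(s\triangle x^j-x\triangle s^j)^2}{4xs}. \tag{2.2}$$
This is Mehrotra's term, shifted to be nonnegative and then over-weighted. It involves only the latest direction. The new iterate is sought on the arc
$$(x(\alpha),s(\alpha)):=(x,s)+\sum_{j=1}^k\alpha_j(\triangle x^j,\triangle s^j),\qquad \alpha_j:=\alpha^{2^{j-1}}. \tag{2.3}$$
Each step length is thus the square of the preceding one. We write $\mu(\alpha):=x(\alpha)^Ts(\alpha)/n$.

**Algorithm 2.1**

Input: $\varepsilon>0$, $0<\tau,\beta<1$, $1\le p\le\infty$, an integer $k\ge1$, and $(x^0,s^0)\in\mathcal W_p$.

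Step 0. Set $(x,s):=(x^0,s^0)$.

Step 1. Stop if $x^Ts\le\varepsilon$.

Step 2 (Predictor). Factorize the matrix of (1.2) and solve with right-hand side (2.1).

Step 3 (Correctors). For $j=1,\dots,k-1$, solve (1.2) with right-hand side (2.2).

Step 4. Find the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$(x(\alpha),s(\alpha))\in\mathcal W_p\quad\text{and}\quad\mu(\alpha)\le(1-\lambda\alpha)\mu. \tag{2.4}$$
Set $(x,s):=(x(\alpha),s(\alpha))$ and return to Step 1.

For the analysis, we associate with any direction satisfying $\triangle s=M\triangle x$ the vectors
$$u:=\frac{s\triangle x+x\triangle s}{2\mu v},\qquad z:=\frac{s\triangle x-x\triangle s}{2\mu v}.$$
Then
$$x+\triangle x=\frac xv(v+u+z),\qquad s+\triangle s=\frac sv(v+u-z),\qquad \triangle x\triangle s=\mu(u^2-z^2), \tag{2.5}$$
and monotonicity gives $\|z\|\le\|u\|$. Let $u^j,z^j$ belong to the $j$th direction, so that
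$$r^j=2\mu vu^j,\qquad r^{j+1}=2^j\mu(z^j)^2.$$
Put $u(\alpha):=\sum_j\alpha_ju^j$ and $z(\alpha):=\sum_j\alpha_jz^j$.

The first lemma shows that the products can fall below their linear prediction only by a term of order $\alpha^{2^k}$.

**Lemma 2.1** *For every $\alpha\ge0$,*
$$x(\alpha)s(\alpha)\ge xs+\alpha r^1-2^k\mu(\alpha_kz^k)^2 .$$

*Proof* Since $\alpha_{j+1}=\alpha_j^2$, we have
$$x(\alpha)s(\alpha)=xs+\alpha r^1+\mu\sum_{j=1}^{k-1}2^j(\alpha_jz^j)^2+\mu\big(u(\alpha)^2-z(\alpha)^2\big). \tag{2.6}$$
The Cauchy–Schwarz inequality and $\sum_j2^{-j}\le1$ give $z(\alpha)^2\le\sum_{j=1}^k2^j(\alpha_jz^j)^2$ in each component. Substitute this into (2.6) and drop $u(\alpha)^2$. □

**Lemma 2.2** *Let $\alpha>0$ and $b:=2\alpha\sqrt n/\tau_0$. Then, for $j=1,\dots,k$,*
$$\|\alpha_jz^j\|\le\|\alpha_ju^j\|\le2^{-j}\sqrt{\tau_0}\,b^{2^{j-1}} .$$

*Proof* We have $2u^1=(\tau e+\lambda\sqrt nh)/v-v$ and $\tau+2\lambda\le1$. Hence $\|u^1\|\le\sqrt{n/\tau_0}$, which is the case $j=1$. Since $u^{j+1}=2^{j-1}(z^j)^2/v$, induction gives
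$$\|\alpha_{j+1}u^{j+1}\|\le\frac{2^{j-1}}{\sqrt{\tau_0}}\|\alpha_jz^j\|^2\le2^{-j-1}\sqrt{\tau_0}\,b^{2^j}.\qquad\square$$

**Lemma 2.3** *If $0<b\le\lambda/4$, then $(x(\alpha),s(\alpha))\in\mathcal F^0$ and*
$$(1-\alpha)\mu\le\mu(\alpha)\le(1-\lambda\alpha)\mu .$$

*Proof* By Lemma 2.2,
$$\|z(\alpha)\|\le\|u(\alpha)\|\le\sqrt{\tau_0}\,b,\qquad \sum_{j=1}^k2^j\|\alpha_jz^j\|^2\le\tau_0b^2 .$$
Since $b<1/2$, we get $v+u(\alpha)\pm z(\alpha)>0$, and positivity follows from (2.5).

By (2.1) and $0\le e^Th\le2\sqrt n$, we have $-n\mu\le e^Tr^1\le-2\lambda n\mu$. Summing the components of (2.6) therefore gives
$$1-\alpha\le\frac{\mu(\alpha)}\mu\le1-2\lambda\alpha+\frac{2\tau_0b^2}n .$$
The last term equals $4\alpha b/\sqrt n$, which is at most $\lambda\alpha$. □

Next we determine how large an error the centering term $h$ can absorb. Let $c_0:=1$ if $p\le2$ or $p=\infty$. For $2<p<\infty$, let
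$$K:=p2^{p-1},\qquad c_0:=(\beta\tau)^{p-1}/(K+1)^p .$$

**Lemma 2.4** *Let $0<a\le\beta\tau$, $y\ge0$ and $E:=\|y\|_1$. If $E\le c_0a$ and $E^\ell\le c_0an^{-\nu}$, then*
$$\|(d-ah+y)^+\|_p\le\beta\tau .$$

*Proof* If $\|d\|\le a$, then $d-ah\le0$, and the norm is at most $E\le a\le\beta\tau$. Otherwise $\tilde d:=d-ah'$ is a positive multiple of $d$. Since $\|d\|\le n^\nu\|d\|_p$,
$$\|\tilde d\|_p=\|d\|_p-a\frac{\|d\|_p}{\|d\|}\le\beta\tau-an^{-\nu}. \tag{2.7}$$
For $p\le2$ and $p=\infty$, the triangle inequality finishes the proof.

Let $2<p<\infty$, and put $\hat d:=(\tilde d-ah'')^+$ and $m:=\|\tilde d\|_\infty$. Then $(d-ah+y)^+\le\hat d+y$ and $h''=\tilde d^{p-1}/\|\tilde d^{p-1}\|$. We claim that
$$\|\tilde d\|_p^p-\|\hat d\|_p^p\ge\sum_i\tilde d_i^{\,p-1}\min\{\tilde d_i,ah''_i\}\ge m^{p-1}\min\{a,m\}. \tag{2.8}$$
The first inequality follows from $0\le\hat d\le\tilde d$. If $ah''\le\tilde d$, the sum equals $a\|\tilde d^{p-1}\|\ge am^{p-1}$. If not, then a largest component of $\tilde d$ satisfies $ah_i''>\tilde d_i$, because $h_i''/\tilde d_i$ increases with $\tilde d_i$. That component alone contributes $m^p$. This proves (2.8).

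By the mean value theorem,
$$\|\hat d+y\|_p^p-\|\hat d\|_p^p\le pE(m+E)^{p-1}.$$
If $m\ge KE$, the right side is at most $KEm^{p-1}\le m^{p-1}\min\{a,m\}$, where we used $c_0\le1/K$. If $m<KE$, it is at most $(K+1)^pE^p\le(\beta\tau)^{p-1}an^{-\nu}$. In both cases, (2.7) and (2.8) give
$$\|\hat d+y\|_p^p\le\|\tilde d\|_p^p+(\beta\tau)^{p-1}an^{-\nu}\le(\beta\tau)^p.\qquad\square$$

These lemmas yield an interval of acceptable step lengths. Define
$$b_0:=\min\{\beta\tau,\ c_0\lambda\tau_0/4\},\qquad \hat\alpha:=\tfrac12\tau_0b_0\,n^{-1/2-\omega}.$$

**Lemma 2.5** *Every $\alpha\in(0,\hat\alpha]$ satisfies (2.4).*

*Proof* We have $b\le b_0n^{-\omega}\le\lambda/4$, so Lemma 2.3 applies. It remains to check the inequality in (1.3).

Put $\rho:=\mu(\alpha)/\mu$, so that $1/2\le1-\alpha\le\rho\le1$. Let
$$a:=\lambda\alpha\sqrt n=\lambda\tau_0b/2,\qquad y:=2^{k+1}(\alpha_kz^k)^2 .$$
By Lemma 2.1,
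$$\tau\rho e-\frac{x(\alpha)s(\alpha)}\mu\le(1-\alpha)(\tau e-v^2)-ah+\frac y2\le\rho\,(d-ah+y). \tag{2.9}$$
Clearly $a\le b_0\le\beta\tau$, and Lemma 2.2 gives $E:=\|y\|_1\le b^{2^k}$. Hence $E\le b\,b_0\le c_0a$. By (1.4),
$$E^\ell\le b\cdot b^{2^k\ell-1}\le b\,b_0n^{-\nu}\le c_0an^{-\nu}.$$
Lemma 2.4 and (2.9) now give $\|(\tau\mu(\alpha)e-x(\alpha)s(\alpha))^+\|_p\le\beta\tau\mu(\alpha)$. □

## 3 The iteration bound and its cost

**Theorem 3.1** *Let $M$ be monotone, $0<\tau,\beta<1$, $1\le p\le\infty$, $k\ge1$ and $(x^0,s^0)\in\mathcal W_p$. Put $c:=\lambda\tau_0b_0/4$, which depends only on $p,\tau,\beta$. Each iteration of Algorithm 2.1 stays in $\mathcal W_p$ and multiplies the duality gap by at most*
$$1-c\,n^{-1/2-\omega}.$$
*Consequently, the algorithm stops after at most $\lceil c^{-1}n^{1/2+\omega}L\rceil$ iterations.*

*Proof* By Lemma 2.5, Step 4 returns $\alpha\ge\hat\alpha/2$, and (2.4) gives the stated factor. The iteration bound follows from $1-t\le\exp(-t)$. □

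Since $c$ does not depend on $k$, we may let $k$ grow with $n$.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, let $k=\lceil\log_2(1+\log_2n)\rceil$ with $n\ge2$. Then Algorithm 2.1 stops after at most $\lceil c^{-1}\sqrt{2n}\,L\rceil$ iterations.*

*Proof* We have $\omega\le1/(2(2^k-1))\le1/(2\log_2n)$, so $n^\omega\le\sqrt2$. □

For example, this choice uses at most four correctors for every $n\le2^{31}$.

An iteration costs one factorization and $k$ backsolves. For fixed $p,\tau,\beta$, Step 4 makes $O(\log n)$ trials, each requiring $O(kn)$ scalar operations. The algorithm does not use the constants $c_0$ and $b_0$. The bounds remain valid if the point found in Step 4 is replaced by any point of $\mathcal W_p$ with a smaller gap. In particular, one may optimize the $k$ step lengths independently, as in the plane search of [1,8].

## 4 A matching lower bound

We first specify the methods with which Algorithm 2.1 is compared. A *$k$-solve rule* is a deterministic procedure that is given $(x,s)$ and the parameters $p,\tau,\beta$. For $j=1,\dots,k$, it chooses $\hat x^j,\hat s^j>0$ and $r^j\in R^n$, and receives the solution of
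$$M\triangle x^j-\triangle s^j=0,\qquad \hat s^j\triangle x^j+\hat x^j\triangle s^j=r^j. \tag{4.1}$$
Its choices may depend arbitrarily on $(x,s)$ and the earlier directions, but not otherwise on $M$ or $q$. A point is *reachable* if it equals $(x,s)$ plus a linear combination of the $k$ directions.

The definition covers Algorithm 2.1, the methods of [1,8], Taylor polynomials, and the feasible versions of the correctors in [3,4,10]. Since $\hat x^j$ and $\hat s^j$ are free, it also covers $k$ successive Newton steps with fresh factorizations. Intermediate points need not lie in the neighborhood.

We use one starting point for all rules. Let $\bar d:=\beta\tau(n-1)^{-1/p}$ and $x=s=v>0$, where
$$v_i^2=\tau-\bar d\quad(i<n),\qquad v_n^2=n-(n-1)(\tau-\bar d). \tag{4.2}$$
Then $\mu=1$, and the point lies in $\mathcal W_p$ whenever $q=v-Mv$. In the notation of Sect. 2, $\triangle x=u+z$ and $\triangle s=u-z$.

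For $\gamma\in R^k$, write $t_j:=(\gamma_j^2+\dots+\gamma_k^2)^{1/2}$, $t_{k+1}:=0$ and $t:=t_1$. The next lemma makes each new direction damage a new pair of coordinates, which essentially only later directions can repair.

**Lemma 4.1** *Let $n\ge8k$. For every $k$-solve rule there are a skew-symmetric $M$, a matrix $F\in R^{n\times k}$ with orthonormal columns, and disjoint pairs $\{i_j,i_j'\}\subseteq\{1,\dots,n-1\}$, $j=1,\dots,k$, with the following properties. Let $G$ have columns $(e^{i_j}-e^{i_j'})/\sqrt2$.*

*(a) Every direction computed by the rule at the point (4.2) has $(u,z)=(F\gamma,G\gamma)$ for some $\gamma\in R^k$.*

*(b) For every $\gamma\in R^k$ and every $j$, the vector $u=F\gamma$ satisfies*
$$(u_{i_j}+u_{i_j'})/\sqrt2\le10\sqrt{k/n}\;t+t_{j+1}.$$

*Proof* We answer the systems one at a time and construct $M$ at the end. Suppose that $F$ and $G$ have $j-1$ columns so far and that $F+G$ has full column rank. After division by $\hat s^j+\hat x^j$, the second equation of (4.1) reads
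$$u+Dz=\tilde r,$$
where $D$ is diagonal with entries in $(-1,1)$.

Let $W$ be the range of $F+DG$. If $\tilde r=(F+DG)y$ for some $y$, we answer with $(u,z)=(Fy,Gy)$, and we construct the new columns using any vector outside $W$ in place of $\tilde r$. So assume $\tilde r\notin W$.

*Choice of the pair.* Let $V$ be spanned by $\tilde r$ and the columns of $F$ and $DG$, and let $\Pi$ be the orthogonal projection onto $V$. Since $\sum_i\|\Pi e^i\|^2=\dim V<2k$, fewer than $n/4$ indices have $\|\Pi e^i\|^2>8k/n$. Discard these indices, the index $n$, and the earlier pairs. More than $n/2+1$ indices remain, so two of them, $i$ and $i'$, satisfy $|D_{ii}-D_{i'i'}|\le4/n$. They form the $j$th pair. For $g:=(e^i-e^{i'})/\sqrt2$ and $\xi:=(e^i+e^{i'})/\sqrt2$, we have
$$\|\Pi\xi\|\le4\sqrt{k/n},\qquad|\xi^TDg|\le2/n. \tag{4.3}$$

*Choice of the new column of $F$.* The matrix $F^T(F+DG)=I+F^TDG$ is nonsingular because $\|D\|<1$. Hence $R^n=W\oplus\ker F^T$. Let $P$ be the projection onto $\ker F^T$ along $W$. Then $P\tilde r\ne0$.

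Write $PDg=Dg+(F+DG)y$, that is, $PDg-Fy=D(g+Gy)$. Since $PDg\perp Fy$ and $g\perp Gy$,
$$\|PDg\|^2+\|y\|^2=\|D(g+Gy)\|^2<1+\|y\|^2 .$$
Thus $\|PDg\|<1$. Consequently
$$f:=\theta P\tilde r-PDg\in\ker F^T$$
is a unit vector for one positive and one negative value of $\theta$. Call the resulting distinct vectors $f_+$ and $f_-$.

For at least one of them, $f+g$ lies outside the range of $F+G$. Otherwise $f_+-f_--Fy=Gy$ for some $y$, and taking squared norms gives $\|f_+-f_-\|^2+\|y\|^2=\|y\|^2$, a contradiction. We choose such an $f$.

Since $f+Dg-\theta\tilde r\in W$, there is a vector $y$ such that
$$(u,z)=(\theta^{-1}f+Fy,\ \theta^{-1}g+Gy)$$
satisfies $u+Dz=\tilde r$. This is our answer to the $j$th system.

The vector $f+Dg$ lies in $V$ and has norm at most $2$. By (4.3),
$$|\xi^Tf|\le8\sqrt{k/n}+2/n\le9\sqrt{k/n},\qquad\|F^T\xi\|\le4\sqrt{k/n}.$$
Now append $f$ to $F$ and $g$ to $G$. In the final matrix $F$, the first $j$ columns contribute at most $\sqrt{97k/n}\,t$ to $\xi^TF\gamma$, and the later columns contribute at most $t_{j+1}$. This proves (b).

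*Construction of $M$.* After $k$ rounds, put $X:=F+G$ and $Y:=F-G$. Then $X$ has full column rank and $X^TY+Y^TX=2(F^TF-G^TG)=0$. With $X^\dagger:=(X^TX)^{-1}X^T$, define
$$M:=YX^\dagger-(YX^\dagger)^T(I-XX^\dagger).$$
We have $MX=Y$ and $M+M^T=(X^\dagger)^T(Y^TX+X^TY)X^\dagger=0$. Every answer therefore solves (4.1) for this $M$. Solutions are unique and the rule is deterministic, so on this problem it poses the same systems and receives the same answers. This proves (a). □

Fix this $M$ and let $q=v-Mv$. Every reachable point has the form
$$(x',s')=(v+u+z,\ v+u-z),\qquad u=F\gamma,\quad z=G\gamma .$$
Since $\|u\|=\|z\|=t$, the fraction of the gap that it removes is
$$\delta:=1-\frac{(x')^Ts'}{x^Ts}=-\frac{2v^Tu}n\le\frac{2t}{\sqrt n}. \tag{4.4}$$
To bound $t$, let $\phi(U):=4\max\{\sqrt U,U\}$, and let $\phi^k$ be its $k$th iterate.

**Lemma 4.2** *Suppose that $(x',s')>0$, $A\ge10\sqrt{k/n}\,t$, and $x_i's_i'\ge v_i^2-A$ for all $i<n$. Then $t\le\phi^k(A)$.*

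*Proof* Fix $j$ and put $U:=\max\{A,t_{j+1}\}$. By Lemma 4.1(b), one index $i$ of the $j$th pair has $u_i\le\sqrt2\,U$. Positivity of $(x',s')$ gives $v_i+u_i>0$. Therefore
$$v_i^2-A\le x_i's_i'=(v_i+u_i)^2-\gamma_j^2/2\le(v_i+\sqrt2\,U)^2-\gamma_j^2/2 .$$
As $v_i\le1$, it follows that $\gamma_j^2\le8U+4U^2$. Hence $t_j^2\le8U+5U^2\le\phi(U)^2$, and so
$$\max\{A,t_j\}\le\phi(\max\{A,t_{j+1}\}).$$
Since $\phi$ is increasing, applying this for $j=k,\dots,1$ proves the lemma. □

**Theorem 4.3** *Let $0<\tau,\beta<1$, $1\le p\le\infty$, $k\ge1$ and $n>100k\,16^k$. For every $k$-solve rule there are an LCP of dimension $n$ with skew-symmetric $M$ and a point of $\mathcal W_p$ from which every reachable point of $\mathcal W_p$ satisfies*

*(i) $\delta\le2\cdot4^k\,n^{-1/2}$;*

*(ii) $\delta\le648\,n^{-1/2-\omega}$, provided that $p>2$ and $n\ge36^{2^k\ell/\nu}$.*

*Proof* We use the problem and the point constructed above.

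(i) Lemma 4.2 applies with $A=\max\{1,10\sqrt{k/n}\,t\}$ and gives $t\le4^kA$. Since $4^k\cdot10\sqrt{k/n}<1$, this forces
$$t\le4^k\le\sqrt n. \tag{4.5}$$
Now use (4.4).

(ii) By (4.4), we may assume $\delta>0$ and $t\ge n^{-\omega}$. Put
$$\sigma:=tn^{-\nu},\qquad m:=2^k\ell,\qquad A:=10\sqrt k\,\sigma^{1/\ell}.$$
Then $\sigma\ge1/n$. By (4.5), the assumption on $n$, and $k/m\le1/2$,
$$\sigma^{1/m}\le4^{k/m}n^{-\nu/m}\le1/18. \tag{4.6}$$
In particular, $t/\sqrt n\le\sigma\le\sigma^{1/\ell}$. Thus $A\ge10\sqrt{k/n}\,t$ and $\delta\le2\sigma^{1/\ell}$.

We verify the remaining hypothesis of Lemma 4.2. Let $d':=(\tau(1-\delta)e-x's')^+$. Membership in $\mathcal W_p$ gives $\|d'\|_p\le\beta\tau$. By (4.2),
$$v_i^2-x_i's_i'\le d_i'-\bar d+\delta\qquad(i<n). \tag{4.7}$$
If $p=\infty$, then $d_i'\le\bar d$, so the right side is at most $\delta\le A$.

Let $2<p<\infty$. For $i<n$ we have $x_i's_i'\le v_i^2+2|u_i|+u_i^2$. Hence (4.7) and convexity give
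$$(d_i')^p\ge\bar d^{\,p}+p\bar d^{\,p-1}(d_i'-\bar d)\ge\bar d^{\,p}-p\bar d^{\,p-1}(\delta+2|u_i|+u_i^2). \tag{4.8}$$
By (4.4) and (4.5), $\sum_i(\delta+2|u_i|+u_i^2)\le5\sqrt n\,t$. Also $\|d'\|_p^p\le(n-1)\bar d^{\,p}$ and $\bar d^{\,p}\le2/n$. Fix $i<n$ and sum (4.8) over the other $n-2$ indices below $n$. We obtain
$$(d_i')^p\le\bar d^{\,p}+5p\bar d^{\,p-1}\sqrt n\,t\le\frac2n+10p\sigma\le11p\sigma .$$
Since $(11p)^{1/p}<5$ for $p\ge2$, the right side of (4.7) is at most $7\sigma^{1/p}\le A$.

In both cases Lemma 4.2 gives $t\le\phi^k(A)$. By $k^{1/2^{k+1}}\le9/8$ and (4.6),
$$16(A/16)^{1/2^k}\le18\sigma^{1/m}\le1 .$$
Therefore all the numbers $16(A/16)^{1/2^j}$, $0\le j\le k$, are at most $1$. As $\phi(U)=16(U/16)^{1/2}$ on $[0,1]$, they are the successive iterates of $A$ under $\phi$. It follows that $t\le18(tn^{-\nu})^{1/m}$. Since $m\ge2$,
$$t\le18^{m/(m-1)}n^{-\nu/(m-1)}\le324\,n^{-\omega}.$$
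Together with (4.4), this proves (ii). □

To state the two bounds together, say that a rule *guarantees* $\delta$ if, for every monotone LCP of dimension $n$ and every point of $\mathcal W_p$, some reachable point of $\mathcal W_p$ removes at least the fraction $\delta$ of the gap. Let $\delta_{p,k}(n)$ be the supremum of the fractions guaranteed by $k$-solve rules.

**Corollary 4.4** *Fix $0<\tau,\beta<1$ and $1\le p\le\infty$, and let $n\to\infty$.*

*(a) For each fixed $k$, $\delta_{p,k}(n)=\Theta(n^{-1/2-\omega})$. Algorithm 2.1 attains this order with one factorization.*

*(b) If $p>2$ and $k=k(n)$, then $\delta_{p,k}(n)=\Omega(n^{-1/2})$ if and only if $k\ge\log_2\log_2n-O(1)$.*

*Proof* Part (a) combines Theorem 3.1 with Theorem 4.3(i) for $p\le2$, and with Theorem 4.3(ii) for $p>2$.

For (b), note that $\omega\le2^{-k}$. If $2^k=\Omega(\log n)$, then $n^\omega$ is bounded, and Theorem 3.1 gives the required fraction.

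Conversely, suppose that $\delta_{p,k}(n)\ge c'n^{-1/2}$ for a constant $c'>0$. If $n<36^{2^k\ell/\nu}$, then $2^k=\Omega(\log n)$ directly. Otherwise $n>100k\,16^k$ as well, because $\ell/\nu\ge2$. Theorem 4.3(ii) then gives $n^\omega\le648/c'$, and (1.4) again yields $2^k=\Omega(\log n)$. □

## 5 Conclusions

We have determined the order of the progress that $k$ Newton systems can guarantee in one iteration, for deterministic rules and every $p$-norm version of the Ai–Zhang neighborhood. A bounded number of correctors cannot change this order for $p\le2$, while every corrector improves it for $p>2$. The correctors (2.2) attain the optimal order without refactorizing. In the classical wide neighborhood, they reduce the number of solves that secures a gap reduction of order $1/\sqrt n$ at every iteration from $O(\log n)$ to the optimal $\log_2\log_2n+O(1)$.

The lower bound does not cover randomized rules or rules that use $M$ or $q$ directly, and it leaves room for better average progress over a run. The constant $c$ in Theorem 3.1 tends to zero as $p\to\infty$ through finite values, so the sharp rate when $p$ grows with $n$ is not determined here. We have not tested the correctors numerically.
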